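# A Log-Free Trade-off Between the Width, Lipschitz Constant, and Training Loss of Two-Layer Networks on the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bubeck, Li and Nagaraj conjectured that a two-layer network with $k$ neurons which fits $n$ random labels on the unit sphere of $\mathbb R^d$ has Lipschitz constant at least of order $\sqrt{n/k}$ on that sphere. Existing bounds for general widths lose a logarithmic factor. We remove this factor whenever the width or the sample size is at most polynomial in $d$. The result holds for ReLU networks with arbitrary weights, and for every Lipschitz activation when the weights are polynomially bounded.

The proof perturbs the hidden weights by correlated noise that respects the cancellations between neurons. Such noise exists because of an inequality between Hadamard powers of Gram matrices.

## 1 Introduction

A two-layer network can fit $n$ generic points in $\mathbb R^d$ with about $n/d$ neurons [4, 5], but the resulting function is sensitive to small changes of its input. In high dimension one can obtain a bounded Lipschitz constant by giving each point its own neuron, which makes the network $d$ times wider. Bubeck, Li and Nagaraj [1] conjectured that this price is unavoidable. Their *law of robustness* states that every width-$k$ network with a Lipschitz activation that fits random labels has Lipschitz constant $\Omega(\sqrt{n/k})$. They verified it in special cases, including $n\approx d$.

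The law is now known up to logarithmic factors in considerable generality [2, 3], and it has been studied for other input distributions [6, 7] and for linearized networks [8]. The logarithm matters for the central prediction of the conjecture, however. With it, one cannot exclude robust interpolation by $o(n)$ neurons. Here we prove the law with no logarithm for networks of polynomial size.

Let $(x_i,y_i)_{i\le n}$ be i.i.d., with $x_i$ drawn from the uniform measure $\mu$ on the unit sphere $\mathbb S\subset\mathbb R^d$ and $y_i\in[-1,1]$. The noise level and the training loss are
$$\sigma^2:=\mathbb E\operatorname{Var}(y\mid x),\qquad \widehat R_n(f):=\frac1n\sum_{i=1}^n(y_i-f(x_i))^2 .$$
A network of width $k$ with activation $\phi$ is a function
$$f(x)=\sum_{j=1}^k a_j\,\phi(w_j\cdot x+b_j)+w_0\cdot x+b_0. \tag{1}$$
We write $\operatorname{Lip}(f)$ for its Euclidean Lipschitz constant **on $\mathbb S$**, as in the conjecture. Nothing is assumed about $f$ off the sphere. Our main result is that if $\min(n,k)\le d^\alpha$, then with high probability
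$$\widehat R_n(f)\le\sigma^2-\Delta\quad\Longrightarrow\quad \operatorname{Lip}(f)\ge c_\alpha\,\Delta\sqrt{\frac nk}, \tag{2}$$
simultaneously for all networks in either of the following classes.

**[ReLU]** The activation is $\phi(t)=t_+$ and the weights are arbitrary.

**[Poly]** The activation is any fixed 1-Lipschitz function, and $|a_j|,|w_j|,|b_j|\le d^\alpha$ for $1\le j\le k$.

Exact fitting of independent random signs is the case $\sigma^2=\Delta=1$. In particular, an $O(1)$-Lipschitz interpolant of polynomially many points needs $\Omega(n)$ neurons, which matches the construction in [1].

**Remark 1.** A continuous piecewise linear activation with $K$ pieces is an affine function plus $K-1$ ReLUs. Hence (2) covers all such activations with arbitrary weights, with a constant that also depends on $K$. Two cases of the conjecture are not covered: $n$ and $k$ both superpolynomial in $d$, and other activations with superpolynomial weights.

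**Comparison for bounded weights.** Bubeck and Sellke [2] proved a law of robustness for any class with a polynomially Lipschitz parametrization. For [Poly] with $n$ and $k$ polynomial in $d$, it gives a bound of order $\Delta\sqrt{n/(k\log d)}$. Their theorem applies to many more architectures than ours, while (2) is sharper for two layers.

**Comparison for arbitrary weights.** The closest work is by Shmalo [3]. He showed that the kinks of a ReLU network cannot cancel, and deduced the bound $c\Delta\sqrt{n/(k\log(Cknd/\Delta))}$. For exact fitting he reduced the logarithm to $\log(Ckd)$ when $n\gtrsim kd^2\log(kd)$. He also obtained log-free bounds at very small widths, and left the general log-free statement open. We use his rigidity lemma to bound the weights in [ReLU].

**Avoiding the logarithm.** Both proofs take a union bound over a net, and specifying $kd$ weights to polynomial precision takes $kd\log d$ bits. Rounding each weight to constant precision fails, because a smooth network may be a sum of very large neurons that almost cancel. We instead reveal the weights through Gaussian noise, as in PAC-Bayes arguments [12], and correct for the noise by a Taylor polynomial of bounded degree. The correction ranges over a polynomial family, whose complexity has no logarithm. The main work is to find a noise covariance that has a short description and also keeps the Taylor remainder bounded.

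## 2 Log-Free Lower Bound

We write $A\circ B$ for the entrywise product of matrices, $A^{\circ r}$ for the entrywise power, and $\preceq$ for the positive semidefinite (PSD) order. On $\mathbb C^d$, the product $x\cdot y$ is bilinear and $\langle x,y\rangle=\bar x\cdot y$. The symbol $\nabla$ denotes the gradient on $\mathbb S$, and $P_z$ is the projection onto $z^\perp$. The letter $C$ denotes absolute constants, and "$d$ large" means $d\ge d_0(\alpha)$. Standard facts are collected in Appendix B.

**Theorem 1 (Log-Free Law of Robustness).** *For every $\alpha\ge1$ there is $c_\alpha>0$ with the following property. Let $d\ge3$, $\min(n,k)\le d^\alpha$ and $\Delta\in(0,\sigma^2]$, and fix the class [ReLU] or [Poly]. With probability at least*
$$1-6\exp\big(-c_\alpha^2\min(n\Delta^2,kd)\big),$$
*every network in the class satisfies (2). For $d$ large one can take $c_\alpha=1/(C\sqrt{\log(2\alpha)})$.*

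We derive this from a uniform deviation bound. Call a set $\Psi$ of functions $[-1,1]\to[-1,1]$ an *$\alpha$-family* if

1. the map $\omega\mapsto\psi(\cos\omega)$ is 1-Lipschitz for every $\psi\in\Psi$;
2. for every $\rho\in(0,1]$, the set $\Psi$ has a sup-norm $\rho$-net of size at most $(d/\rho)^\alpha$.

Let $\mathcal F(\Psi,k,\alpha)$ consist of the functions with $\operatorname{Lip}(f)\le1$ of the form
$$f(x)=\sum_{j=1}^k a_j\psi_j(w_j\cdot x),\qquad \psi_j\in\Psi,\quad w_j\in\mathbb S,\quad |a_j|\le d^\alpha. \tag{3}$$

**Theorem 2 (Uniform Deviations).** *Let $\alpha\ge1$, $d\ge3$, $k\le d^\alpha$, and let $\Psi$ be an $\alpha$-family. For every $n$,*
$$\mathbb E\sup_{f\in\mathcal F(\Psi,k,\alpha)}\Big|\sum_{i=1}^n\big(f(x_i)-\mu f\big)\Big|\le B_\alpha\sqrt{nk},$$
*where $B_\alpha\ge1$ depends only on $\alpha$. For $d$ large one can take $B_\alpha=C\sqrt{\log(2\alpha)}$.*

### 2.1 Proof of Theorem 1

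The following lemma puts both classes in the form (3). Its proof is in Appendix A.

**Lemma 3 (Normal Form).** *Let $k\le d^\alpha$ and $L\ge k^{-1/2}$. For each of the two classes there is a $5\alpha$-family $\Psi$ such that every network with $\operatorname{Lip}(f)\le L$ satisfies $f/L\in\mathcal F(\Psi,k+1,5\alpha)$, up to an additive constant.*

*Proof of Theorem 1.* We use the noise decomposition of [2]. Write $c=c_\alpha$, $B=B_{5\alpha}$ and $L=c\Delta\sqrt{n/k}$. If $L<k^{-1/2}$ the probability bound is vacuous, so assume $L\ge k^{-1/2}$. For $s\in\mathbb R^n$ let
$$D(s)=\sup_f\Big|\sum_i s_i\big(f(x_i)-\mu f\big)\Big|,$$
where $f$ ranges over the networks in the class with $\operatorname{Lip}(f)\le L$.

Fix a sign vector $s$. If $k<n$, apply Lemma 3 and Theorem 2 to the positive and negative signs separately. If $k\ge n$, use $D(s)\le2Ln$. In both cases $\mathbb ED(s)\le3BL\sqrt{nk}=3Bc\Delta n$. Since $D(s)$ is $L\sqrt n$-Lipschitz on $\mathbb S^n$,
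$$\mathbb Ee^{\lambda D(s)}\le\exp\Big(3\lambda Bc\Delta n+\frac{\lambda^2L^2n}{2(d-2)}\Big),\qquad\lambda\ge0 .$$

Let $f_\star(x)=\mathbb E(y\mid x)$ and $\xi_i=y_i-f_\star(x_i)$. Given the data, draw independent signs $s_i$ with means $\xi_i/2$. These signs are uniform and independent of the inputs. By Jensen's inequality, $D(\xi/2)$ therefore obeys the same exponential bound. Choose $c$ with $(3B+1)c\le1/32$. Except with probability $2e^{-kd/6}$,
$$D(\xi)\le\Delta n/16,\qquad D(1,\dots,1)\le n .$$
By Hoeffding's inequality, except with probability $4e^{-n\Delta^2/C}$,
$$\frac1n\sum_i\xi_i^2\ge\sigma^2-\frac\Delta4,\qquad \frac1n\sum_i\xi_if_\star(x_i)\ge-\frac\Delta{16},\qquad \Big|\frac1n\sum_i\xi_i\Big|\le\frac\Delta{48}.$$

On these events, suppose that $\operatorname{Lip}(f)\le L$ and $\widehat R_n(f)\le\sigma^2-\Delta\le1$. The empirical mean of $f$ lies in $[-2,2]$, so $|\mu f|\le3$. Then
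$$\widehat R_n(f)\ge\frac1n\sum_i\xi_i^2+\frac2n\sum_i\xi_i\big(f_\star(x_i)-f(x_i)\big)\ge\sigma^2-\frac{5\Delta}8,$$
a contradiction. Decreasing $c$ by an absolute factor gives the stated probability. ∎

### 2.2 Proof of Theorem 2

We first state five lemmas, in all of which $d$ is large and $k\le d^\alpha$. Fix
$$\delta=d^{-4\alpha},\qquad N=\lceil2d^{1/25}\rceil,\qquad b=\lceil300\alpha\rceil,\qquad m=b^2 .$$
Let $W\in\mathbb R^{k\times d}$ have unit rows $w_j$, and put $\Gamma=WW^{\mathsf T}+\delta I$. For a real positive definite $k\times k$ matrix $G$, define
$$F=(I+G)^{-1},\qquad \Sigma=GF=I-F .$$
Thus $\Sigma\preceq I$, $\Sigma\preceq G$ and $\Sigma^{-1}=I+G^{-1}$. A Hermitian matrix $H$ is *$\varepsilon$-close to $G$* if

- (a) $(1-\varepsilon)G_J\preceq H_J\preceq(1+\varepsilon)G_J$ for all principal submatrices with $|J|\le N$;
- (b) all entries of $F(H-G)$ and $F(H-G)F$ have modulus at most $\varepsilon$.

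The first two lemmas, proved in Section 3, show that $\Sigma$ can serve as the noise covariance.

**Lemma 4 (Compression).** *There is a set $\mathcal G$ of at most $e^{kd}$ positive definite matrices such that, for every $W$, some $G\in\mathcal G$ satisfies $\operatorname{Tr}(G^{-1}\Gamma)\le2k$ and $\Gamma$ is $3d^{-1/5}$-close to $G$.*

**Lemma 5 (Hadamard Powers).** *Suppose that $\Gamma$ and $H$ are both $d^{-1/6}$-close to $G$, that $H\succeq\delta I$, and that $H_{jj}\ge1/2$ for all $j$. Then*
$$\Sigma^{\circ r}\circ\Gamma\preceq4^rH^{\circ(r+1)}\qquad\text{for all }r\ge m.$$

Next we smooth the network. For $\kappa\ge0$ let
$$T_\kappa f(z)=\frac{\int f(x)e^{\kappa x\cdot z}\,d\mu(x)}{\int e^{\kappa x\cdot e_1}\,d\mu(x)}.$$
The next two lemmas are proved in Appendix A.

**Lemma 6 (Smoothing).** *The operators $T_\kappa$ commute, and $T_0f=\mu f$. Moreover:*

1. *$T_\kappa f(x)=\mathbb Ef(x\cos\Theta+u\sin\Theta)$, where $u$ is a uniform unit vector in $x^\perp$ and $\Theta\in[0,\pi]$ is an independent angle with $\mathbb E\Theta\le\pi\sqrt{d/\kappa}$.*
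2. *$|\nabla T_\kappa f|\le\min(\operatorname{Lip}(f),\kappa\|f\|_\infty)$.*
3. *For each bounded $\psi$ there is an entire function $g$ of exponential type, real on $\mathbb R$, such that $T_\kappa[\psi(w\cdot{})](z)=g(w\cdot z)$ for all $w\in\mathbb S$ and all $z\in\mathbb C^d$ with $z\cdot z=1$.*

We write $g_j$ for the function associated with $\psi_j$. For each $W$, fix a matrix $G$ as in Lemma 4. Let $\mathcal V(W)$ be the collection of subspaces spanned by at most $N$ rows of $W$ and $FW$. We say that $W$ is *$s$-transversal at $z\in\mathbb S$* if there is a unit vector $u$ with $u\cdot z\ge s$ whose projection onto every $V\in\mathcal V(W)$ has norm at most $d^{-1/4}$. This condition lets us control derivatives in $\mathbb R^d$ from values on the sphere alone.

**Lemma 7 (Derivatives).** *Let $W$ be $s$-transversal at $z$, with $s\ge d^{-1/100}$. There is a Hermitian PSD matrix $\hat H$ with $\hat H_{jj}\ge1/2$ such that $\hat H+\delta I$ is $d^{-1/6}$-close to $G$ and the following holds. Suppose that $\sum_ja_j\psi_j(w_j\cdot x)$ has variance at most $\nu$ on every parallel $\{x\in\mathbb S:x\cdot z=t\}$. Then for $r\ge1$ the vector $c_r=(a_jg_j^{(r)}(w_j\cdot z))_{j\le k}$ satisfies*
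$$c_r^{\mathsf T}\hat H^{\circ r}c_r\le\nu\,r!\,\Big(\frac{6\kappa^2}{ds^2}\Big)^r .$$

The last lemma bounds the correlation of a polynomial family with noise. It rests on the identity $\mathbb E|\varphi|^2=\dim\varphi$ for whitened features $\varphi$, which Ghosh and Belkin [9] used to bound the cost of fitting noise with linear predictors. We apply it to powers of the functions, a device also found in [10, 11].

**Lemma 8 (Polynomial Families).** *Let $U:\mathbb R^p\to\mathbb R^M$ be a polynomial map of degree at most $m$, and let $\gamma\sim\mathcal N(0,I_M)$. Then*
$$\Lambda(\gamma):=\sup_{q:\,U(q)\ne0}\frac{(\gamma\cdot U(q))^2}{|U(q)|^2}\qquad\text{satisfies}\qquad\mathbb Ee^{\Lambda/8}\le(2m)^{p+1}.$$

*Proof.* Expanding in monomials of $q$ shows that the functions $\gamma\mapsto(\gamma\cdot U(q))^r$ span a space of dimension at most $\binom{p+mr}p$. Let $\varphi(\gamma)$ be the vector of values of an $L^2$-orthonormal basis of this space. By Cauchy–Schwarz,
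$$(\gamma\cdot U(q))^{2r}\le|\varphi(\gamma)|^2\,(2r-1)!!\,|U(q)|^{2r}.$$
Hence $\mathbb E\Lambda^r\le2^rr!\binom{p+mr}p$, and
$$\mathbb Ee^{\Lambda/8}\le\sum_{r\ge0}4^{-r}\binom{p+mr}p\le\sum_{l\ge0}4^{-l/m}\binom{p+l}p=(1-4^{-1/m})^{-p-1}\le(2m)^{p+1}.\qquad∎$$

Together the lemmas give the central estimate. Write $\mathcal F=\mathcal F(\Psi,k,\alpha)$, and fix a representation (3) of each member.

**Proposition 9 (Gradients Against Noise).** *Let $d$ be large, $n\le d^{22\alpha}$, $\theta,s\in[d^{-1/100},1]$ and $\kappa=d/\theta^2$. Fix $z_1,\dots,z_n\in\mathbb S$ and a finite set $\mathcal F'\subset\mathcal F$ of networks whose matrices $W$ are $s$-transversal at every $z_i$. If $v_i$ are independent uniform unit vectors in $z_i^\perp$, then*
$$\mathbb E\max_{f\in\mathcal F'}\Big|\sum_i\nabla T_\kappa f(z_i)\cdot v_i\Big|\le C\sqrt{nk\log\frac{2\alpha}{\theta s}} .$$

*Proof.* Round every $\psi_j$ to a net $\Psi_0\subset\Psi$ of precision $d^{-2\alpha-2}/n$ and size at most $e^d$. This changes $f$ by at most $1/(nd^2)$. As $\kappa\le d^2$, it changes the sum by at most $1$. From now on $f$ denotes the rounded network. It satisfies $|\nabla T_\kappa f|\le2$, and by the Poincaré inequality its variance on each parallel is at most $2/d$. Put
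$$U_f=(\nabla T_\kappa f(z_i))_{i\le n}=\Big(P_{z_i}\sum_ja_jg_j'(w_j\cdot z_i)\,w_j\Big)_{i\le n}.$$

**Noisy weights.** Let $\eta=\theta^4s^2/200$. Draw $Z\in\mathbb R^{k\times d}$ with independent $\mathcal N(0,\eta^2\Sigma/d)$ columns, and put $W'=W+Z$. Let $Q_f$ be the law of
$$J=(G,\psi_1,\dots,\psi_k,W').$$
Define a reference law $Q_0$ by drawing $(G,\psi_1,\dots,\psi_k)$ uniformly from $\mathcal G\times\Psi_0^k$, and then drawing the columns of $W'$ independently from $\mathcal N(0,\Sigma/d)$. Lemma 4 gives $\operatorname{Tr}(W^{\mathsf T}\Sigma^{-1}W)\le3k$. The formula for the divergence between Gaussians then yields
$$\mathrm{KL}(Q_f\,\|\,Q_0)\le kd\,\big(4+\log(1/\eta)\big). \tag{4}$$

**The Taylor correction.** Let $\zeta_j'\sim\mathcal N(0,\eta^2\Sigma_{jj}/d)$, and define
$$p_{ij}(\zeta)=\mathbb E_{\zeta'_j}\sum_{l<m}g_j^{(l+1)}(w_j'\cdot z_i+\mathrm i\zeta_j')\frac{(-\zeta-\mathrm i\zeta_j')^l}{l!}.$$
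This is a real polynomial of degree less than $m$, and it is determined by $J$. For matrices $A,A'\in\mathbb R^{k\times d}$ with rows $A_j,A'_j$, set
$$U_J(A,A')=\Big(P_{z_i}\sum_jp_{ij}(A_j\cdot z_i)\,A'_j\Big)_{i\le n}.$$
Thus $U_J$ is a polynomial map of degree at most $m$ in $2kd$ variables. Let $\hat U$ be its value at $A=Z$ and $A'_j=a_jw_j$. We claim that
$$\mathbb E_Z\hat U=U_f,\qquad\mathbb E_Z|\hat U|^2\le5n. \tag{5}$$

For an entire function $h$,
$$\sum_{l<m}h^{(l)}(t+y)\frac{(-y)^l}{l!}=h(t)+\sum_{r\ge m}\chi_r\,h^{(r)}(t)\frac{y^r}{r!},\qquad\chi_r=\sum_{l<m}(-1)^l\binom rl,\quad|\chi_r|\le2^r .$$
Fix $i$, and let $\zeta=Zz_i\sim\mathcal N(0,\eta^2\Sigma/d)$. Apply the identity with $h=g_j'$, $t=w_j\cdot z_i$ and $y=\zeta_j+\mathrm i\zeta_j'$. The Wick powers ${:}\zeta_j^r{:}=\mathbb E_{\zeta'_j}(\zeta_j+\mathrm i\zeta_j')^r$ satisfy
$$\mathbb E\,{:}\zeta_j^r{:}\,{:}\zeta_{j'}^{r'}{:}=\mathbf 1_{r=r'}\,r!\,(\eta^2\Sigma_{jj'}/d)^r .$$
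Sums and expectations can be exchanged because $g_j$ has exponential type. This gives the first part of (5). With $c_r$ as in Lemma 7 at $z=z_i$, it also gives
$$\mathbb E_Z|\hat U_i-(U_f)_i|^2\le\sum_{r\ge m}\frac{4^r}{r!}\Big(\frac{\eta^2}d\Big)^r\,c_{r+1}^{\mathsf T}(\Sigma^{\circ r}\circ\Gamma)\,c_{r+1}. \tag{6}$$

Take $\hat H$ from Lemma 7 and put $H=\hat H+\delta I$. Since $\hat H_{jj}\ge1/2$,
$$H^{\circ(r+1)}\preceq\hat H^{\circ(r+1)}+3^{r+1}\delta\operatorname{diag}(\hat H_{jj}^{r+1}).$$
Apply Lemma 7 to $f$ with $\nu=2/d$, and to each single neuron with $\nu=d^{2\alpha}$. As $\delta kd^{2\alpha}\le1/d$, we obtain
$$c_{r+1}^{\mathsf T}H^{\circ(r+1)}c_{r+1}\le\frac{(r+1)!}d\Big(\frac{24d}{\theta^4s^2}\Big)^{r+1}.$$
By Lemma 5, the right side of (6) is therefore at most
$$\frac{24}{\theta^4s^2}\sum_{r\ge1}(r+1)\Big(\frac{384\eta^2}{\theta^4s^2}\Big)^r\le1 .$$
Since $|U_f|^2\le4n$, this proves (5).

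**Change of measure.** Let $\gamma$ be standard Gaussian in $\bigoplus_iz_i^\perp$, and let $\Lambda_J$ be the supremum in Lemma 8 for $U_J$. By (5), Cauchy–Schwarz and the Donsker–Varadhan inequality,
$$(\gamma\cdot U_f)^2\le5n\,\mathbb E_{J\sim Q_f}\Lambda_J(\gamma)\le40n\Big(\mathrm{KL}(Q_f\|Q_0)+\log\mathbb E_{J\sim Q_0}e^{\Lambda_J(\gamma)/8}\Big).$$
The last term does not depend on $f$. By (4), Jensen's inequality and Lemma 8,
$$\mathbb E\max_f(\gamma\cdot U_f)^2\le Cnkd\log(2m/\eta)\le Cnkd\log\frac{2\alpha}{\theta s}.$$
Finally write $\gamma_i=|\gamma_i|v_i$. The lengths are independent of the $v_i$ and have mean at least $\sqrt d/2$. Jensen's inequality over the lengths completes the proof. ∎

It remains to express the empirical process through gradients of smoothed networks. We use the rotation argument of Maurey and Pisier [13] at each dyadic scale.

*Proof of Theorem 2.* Discretizing $a_j,w_j,\psi_j$ shows that for $\rho\le1$ the class $\mathcal F$ contains a sup-norm $\rho$-net of log-cardinality at most
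$$C\alpha^2kd\log(d/\rho). \tag{7}$$
Dudley's inequality bounds the expectation in the theorem by $C\alpha\sqrt{nkd\log d}$. This suffices for $d<d_0(\alpha)$, so let $d$ be large.

**Reduction to polynomial $n$.** By (7) and Dudley's inequality, replacing $\mathcal F$ by a $1/d$-net changes the expectation by at most $C\alpha\sqrt{nk\log(d)/d}\le\sqrt{nk}$. This net has log-cardinality at most $d^{3\alpha}$. By Lemma 11, for every $n\ge d^{21\alpha}$ the expected maximum over the net, divided by $\sqrt n$, is within $C$ of a number that does not depend on $n$. It is therefore enough to treat $n\le d^{22\alpha}$.

For such $n$, replace $\mathcal F$ by a $1/n$-net $\mathcal F_1\subset\mathcal F$, at a cost of $2$. We have $\log|\mathcal F_1|\le C\alpha^3kd\log d$. Let $f\in\mathcal F_1$ be a maximizer, chosen as a function of $x_1,\dots,x_n$.

**One scale.** Write $S_0=T_0$ and $S_\ell=T_{4^\ell d}$ for $\ell\ge1$. Given the $x_i$, draw independent uniform unit vectors $u_i\in x_i^\perp$, and set
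$$z_i(t)=x_i\cos t+u_i\sin t,\qquad R_\ell(t)=\mathbb E\Big|\sum_i\nabla S_\ell f(z_i(t))\cdot z_i'(t)\Big| .$$
For fixed $t$, the pairs $(z_i(t),z_i'(t))$ are independent uniform orthonormal pairs. We claim that for $\ell\ge1$ and $t\in(0,\pi)$,
$$R_\ell(t)\le C\sqrt{nk\log(2\alpha)}\;(2^{-\ell}\sin t)^{-1/4}. \tag{8}$$

Suppose first that $2^{-\ell}\sin t<d^{-1/100}$. For a fixed network, and given the $z_i(t)$, the sum is sub-Gaussian with variance proxy $n/(d-1)$. A union bound over $\mathcal F_1$ gives
$$R_\ell(t)\le C\sqrt{nk\alpha^3\log d}\le\sqrt{nk}\,d^{1/400},$$
which implies (8).

Now suppose that $2^{-\ell}\sin t\ge d^{-1/100}$. We have $u_i\cdot z_i(t)=\sin t$, and the matrix $W$ of $f$ is determined before the $u_i$ are drawn. Choose an orthonormal basis of each of the at most $(2k)^N$ nonzero spaces in $\mathcal V(W)$. Except with probability
$$2nN(2k)^Ne^{-d^{1/3}/3}\le1/n,$$
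every $u_i$ has inner product at most $d^{-1/3}$ in modulus with every basis vector. Then $W$ is $(\sin t)$-transversal at every $z_i(t)$. The exceptional event contributes at most $1$ to $R_\ell(t)$. Outside it, bound the sum by its maximum over the members of $\mathcal F_1$ that are transversal at all the $z_i(t)$. Conditioning on these points and applying Proposition 9 proves (8).

**Summing the scales.** Let $\ell'=\ell\pm1$, and let $\Theta$ be the angle of Lemma 6 for $S_{\ell'}$. Then $\mathbb E\Theta\le2\pi\,2^{-\ell}$. Integrating along the arcs $z_i(t)$ and using (8) gives
$$\mathbb E\Big|\sum_i(I-S_{\ell'})S_\ell f(x_i)\Big|\le\mathbb E\int_0^\Theta R_\ell(t)\,dt\le C\sqrt{nk\log(2\alpha)}\;2^{\ell/4}\,\mathbb E\Theta^{3/4}\le C\sqrt{nk\log(2\alpha)}\;2^{-\ell/2}.$$
The operators commute and $S_\ell f\to f$ uniformly, so
$$f-\mu f=\sum_{\ell\ge1}\big[(I-S_{\ell-1})S_\ell f-(I-S_\ell)S_{\ell-1}f\big].$$
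The term $(I-S_1)S_0f$ vanishes. The bounds for the other terms form a geometric series. ∎

## 3 Gram Matrices and Their Hadamard Powers

This section proves Lemmas 4 and 5. As an example, suppose the $w_j$ are random and $k\gg d$. Then $\Gamma$ is nearly singular but is close to $G=I$, and the noise can be independent across neurons. If instead a few of the $w_j$ are almost linearly dependent, condition (a) forces the noise to satisfy the same relation approximately.

We build $G$ by rank-one updates of a log-determinant potential, a standard method in kernel learning [14].

*Proof of Lemma 4.* Let $\varepsilon=d^{-1/5}$. Given $G$, its *test vectors* are the nonzero vectors of two kinds:

- vectors with at most $N$ nonzero entries, all in $(\delta/d)\mathbb Z\cap[-2,2]$;
- vectors $\beta\pm\beta'$, where $\beta,\beta'$ are columns of $I$ or of $F$.

Consider $\Phi(G)=\operatorname{Tr}(G^{-1}\Gamma)+\log\det G$. Start from $G=I$, where $\Phi\le2k$, and apply either of the following moves for as long as possible.

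1. If $\operatorname{Tr}(G^{-1}\Gamma)>2k$, double $G$. This decreases $\Phi$ by at least $k(1-\log2)$.
2. If a test vector $\beta$ has $q:=\beta^{\mathsf T}\Gamma\beta/\beta^{\mathsf T}G\beta\notin[1-\varepsilon,1+\varepsilon]$, add $t\beta\beta^{\mathsf T}/\beta^{\mathsf T}G\beta$ to $G^{-1}$, where $t=\frac\varepsilon2\operatorname{sign}(1-q)$. The matrix stays positive definite, and $\Phi$ changes by
$$tq-\log(1+t)\le t(q-1)+t^2\le-\varepsilon^2/4 .$$

We always have $\Phi\ge k+\log\det\Gamma\ge k\log\delta$, so the process stops after at most $C\alpha kd^{2/5}\log d$ moves. Given the current $G$, a move is specified by its type, a sign and the index of a test vector. This takes at most $C\alpha N\log d$ bits. For $d$ large there are therefore at most $e^{kd}$ possible outputs, and we let $\mathcal G$ be the set of them.

At termination the trace bound holds. The second kind of test vector gives $G_{jj}\le3$, and also $(FGF)_{jj}\le1$ by definition. By polarization, the entries in (b) are then at most $3\varepsilon$.

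For (a), round a real unit vector $\beta$ with at most $N$ nonzero entries to a test vector of the first kind. Both quadratic forms change by at most $CN^{3/2}\delta/d=o(\varepsilon\delta)$, whereas $\beta^{\mathsf T}\Gamma\beta\ge\delta$. Their ratio at $\beta$ is thus within $3\varepsilon$ of $1$. ∎

Condition (a) compares $G$ and $H$ only on sparse vectors. To prove Lemma 5 we construct a PSD matrix $Q$ such that multiplying entrywise by $Q$ extends the comparison to all vectors. We then show that, up to negligible terms, a high power of $\Sigma$ contains $Q$ as a factor. We use the Schur product theorem throughout.

*Proof of Lemma 5.* Let $\varepsilon=d^{-1/6}$, $\tau=d^{-1/50}$ and $S=\Sigma^{\circ b}\preceq I$. The assumptions on $H$ give
$$H^{\circ(l+1)}\succeq\delta I\circ H^{\circ l}\succeq2^{-l}\delta I\qquad(l\ge0). \tag{9}$$

**A sparse factor of $H^{\circ b}$.** Put $X_0=(FH)^{\circ b}$ and $K=(FHF+\Sigma^2)^{\circ b}$. Since $FG=\Sigma$ and $FGF+\Sigma^2=\Sigma$, condition (b) shows that the $(l,j)$ entries of $X_0-S$ and $K-S$ have modulus at most
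$$b\varepsilon(|\Sigma_{lj}|+\varepsilon)^{b-1}\le b2^{b-1}\varepsilon\,(\Sigma_{lj}^2+\varepsilon^{b-1}).$$
The rows and columns of $\Sigma$ have norm at most $1$. Summing over rows and columns therefore gives $\|X_0-S\|,\|K-S\|\le b2^b\varepsilon\le\tau/2$.

Let $X$ be $X_0$ with the $(l,j)$ entry set to zero whenever $|\Sigma_{lj}|<\tau$. Each row and column of $X$ has at most $\tau^{-2}$ nonzero entries, and
$$\|X-X_0\|\le k(2\tau)^b\le2^bd^{-5\alpha},\qquad\|X-S\|\le\tau .$$
Define
$$R=(S+\tau I)^{-1},\qquad M=X^*RX,\qquad Q=M\circ M,$$
and note that $I/2\preceq R\preceq I/\tau$. We have
$$\begin{pmatrix}K&X_0\\X_0^*&H^{\circ b}\end{pmatrix}=\begin{pmatrix}FHF+\Sigma^2&FH\\HF&H\end{pmatrix}^{\circ b}\succeq0 .$$
Replace $K$ by the larger matrix $S+\tau I$ and take the Schur complement. This gives $X_0^*RX_0\preceq H^{\circ b}$. By (9),
$$M\preceq2H^{\circ b}+2\tau^{-1}\|X-X_0\|^2I\preceq3H^{\circ b},\qquad Q\preceq9H^{\circ2b}. \tag{10}$$

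**Comparison in the presence of $Q$.** Let $\mathcal P$ be the set of pairs $P=(l,l')$ such that rows $l$ and $l'$ of $X$ have overlapping supports. Each index occurs in at most $\tau^{-4}$ pairs in either position. For $c\in\mathbb C^k$ put $\beta_P=(X_{lj}X_{l'j}c_j)_{j\le k}$. For every matrix $Y$,
$$c^*(Q\circ Y)c=\sum_{P,P'\in\mathcal P}(R\otimes R)_{PP'}\,\beta_P^*Y\beta_{P'}. \tag{11}$$
The rows of $R$ have norm at most $1/\tau$, so for any $l_1,l_2$,
$$\sum_{(l,l')\in\mathcal P}|R_{l_1l}R_{l_2l'}|\le\frac12\sum_{(l,l')\in\mathcal P}(R_{l_1l}^2+R_{l_2l'}^2)\le\tau^{-6}.$$

Let $H'$ be either $H$ or $\Gamma$. The supports of $\beta_P$ and $\beta_{P'}$ together have at most $N$ elements, so (a) gives
$$|\beta_P^*(H'-G)\beta_{P'}|\le\tfrac\varepsilon2\big(\beta_P^*G\beta_P+\beta_{P'}^*G\beta_{P'}\big).$$
Use (11) with $Y=H'-G$, and then with $Y=G$ together with $R\otimes R\succeq I/4$. We find
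$$|c^*(Q\circ(H'-G))c|\le\varepsilon\tau^{-6}\sum_P\beta_P^*G\beta_P\le4\varepsilon\tau^{-6}\,c^*(Q\circ G)c .$$
For $d$ large, $4\varepsilon\tau^{-6}\le1/2$. Hence
$$Q\circ G\preceq2\,Q\circ H,\qquad Q\circ\Gamma\preceq3\,Q\circ H. \tag{12}$$

**Extracting $Q$.** Write $S^{1/2}=A_1+A_2$, where
$$A_1=S^{1/2}RX,\qquad A_2=S^{1/2}R\,(S+\tau I-X).$$
Since $\|S^{1/2}R\|\le1/(2\sqrt\tau)$, we have $\|A_2\|\le\sqrt\tau$. The matrices $B_1=A_1^*A_1$ and $B_2=A_2^*A_2$ satisfy
$$B_1\preceq4I,\qquad B_1\preceq M,\qquad B_2\preceq\tau I,\qquad B_2\preceq2S+2M .$$
In particular both are at most $2G^{\circ b}+6H^{\circ b}$.

The matrix $S^{\circ b}=\Sigma^{\circ m}$ is the Gram matrix of the $b$-th tensor powers of the columns of $A_1+A_2$. Expanding these powers into $2^b$ terms and using Cauchy–Schwarz gives
$$\Sigma^{\circ r}\circ\Gamma\preceq2^b\sum_{p=0}^b\binom bpE_p,\qquad E_p=B_1^{\circ p}\circ B_2^{\circ(b-p)}\circ\Sigma^{\circ(r-m)}\circ\Gamma .$$
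For $p\le1$, by (9),
$$E_p\preceq8\tau^{b-1}I\preceq\delta I\preceq2^rH^{\circ(r+1)}.$$
For $p\ge2$, bound two of the factors $B_1$ by $Q$. Then use (12) on one factor at a time, followed by (10):
$$E_p\preceq Q\circ(2G^{\circ b}+6H^{\circ b})^{\circ(b-2)}\circ G^{\circ(r-m)}\circ\Gamma\preceq8^b2^rH^{\circ(r+1)}.$$
The total factor is at most $32^b2^r$, which is at most $4^r$ because $r\ge b^2\ge5b$. ∎

## 4 Conclusion

We proved the $\sqrt{n/k}$ law of robustness on the sphere for ReLU networks of polynomial width, with no restriction on the weights or the sample size. The same holds for every Lipschitz activation with polynomially bounded weights. In high dimension, the exponent $\alpha$ enters only through a factor $\sqrt{\log(2\alpha)}$.

The polynomial bounds allow us to ignore linear relations between neurons below the precision $\delta$, and this keeps the Taylor degree $m$ bounded. Whether they can be removed remains open, as does a log-free law for deeper networks.

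## A Missing Proofs from Section 2

*Proof of Lemma 3.* For [Poly], let $\Psi$ consist of the identity and the functions
$$t\mapsto d^{-\alpha}\big(\phi(rt+q)-\phi(q)\big),\qquad 0\le r\le d^\alpha,\quad|q|\le d^\alpha .$$
They are 1-Lipschitz, are bounded by $1$, and have $\rho$-nets of size at most $11/\rho^2$. The coefficients of the $k$ neurons of $f/L$ are at most $d^{2\alpha}\sqrt k\le d^{3\alpha}$. Comparing Lipschitz constants gives $|w_0|/L\le1+kd^{3\alpha}\le d^{5\alpha}$.

For [ReLU] we follow Shmalo [3]. Absorb into the affine part all neurons that are affine on $\mathbb S$, use $(-t)_+=t_+-t$, and merge neurons with the same hyperplane. Then $f/L$ is an affine function plus at most $k$ terms $a_j\psi_{q_j}(w_j\cdot x)$ with distinct hyperplanes $\{w_j\cdot x=q_j\}$, where
$$w_j\in\mathbb S,\qquad q_j\in[0,1),\qquad\psi_q(t)=\frac{(t-q)_+}{\sqrt{1-q^2}}.$$
Since $d\ge3$, each of these hyperplanes contains a point of $\mathbb S$ that lies on none of the others. At that point the gradient jumps by a vector of norm $|a_j|$, so $|a_j|\le2$. As $0\le\psi_q\le1$, comparing oscillations shows that the linear part has norm at most $k+1$.

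The function $\psi_q(\cos\omega)$ is 1-Lipschitz both in $\omega$ and in $\arcsin q$. Hence the $\psi_q$ and the identity form a $5\alpha$-family. ∎

*Proof of Lemma 6.* The kernels depend only on $x\cdot z$, so the operators are diagonal on spherical harmonics and commute.

For part 1, the variable $t=1-\cos\Theta$ has density proportional to $e^{-\kappa t}t^{(d-3)/2}(2-t)^{(d-3)/2}$ on $[0,2]$. The last factor is nonincreasing, so $t$ is stochastically dominated by a Gamma variable of mean $(d-1)/(2\kappa)$. Now use $\Theta^2\le\pi^2t/2$.

For part 2, the rotation in the plane of $z,z'$ that takes $z$ to $z'$ moves every point of $\mathbb S$ by at most $|z-z'|$. This gives the first bound. Differentiating the kernel gives the second.

For part 3, write $x=tw+\sqrt{1-t^2}\,u$ with $u$ a uniform unit vector in $w^\perp$. The odd moments of $u\cdot z$ vanish, and
$$\mathbb E(u\cdot z)^{2l}=\lambda_l\big(z\cdot z-(w\cdot z)^2\big)^l,\qquad0\le\lambda_l\le1 .$$
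These are polynomial identities in $z$, so they hold on $\mathbb C^d$. Up to the normalizing constant, we may therefore take
$$g(y)=\mathbb E_t\Big[\psi(t)e^{\kappa ty}\sum_{l\ge0}\frac{\lambda_l}{(2l)!}\big(\kappa^2(1-t^2)(1-y^2)\big)^l\Big],$$
which is entire of exponential type. ∎

*Proof of Lemma 7.* Let $d'=\lfloor(d-1)/2\rfloor$. For an orthonormal basis $e_1,\dots,e_{d-1}$ of $z^\perp$, define the complex-linear map
$$\pi:\mathbb C^d\to\mathbb C^{d'},\qquad\pi y=\big(y\cdot(e_{2l-1}+\mathrm ie_{2l})\big)_{l\le d'}.$$

**The tensor bound.** Let $\zeta$ be a complex combination of the vectors $e_{2l-1}+\mathrm ie_{2l}$. Then $\zeta\cdot z=\zeta\cdot\zeta=0$, so $(z+t\zeta)\cdot(z+t\zeta)=1$ for all $t$. Put $f=\sum_ja_j\psi_j(w_j\cdot{})$, and differentiate $T_\kappa f(z+t\zeta)$ a total of $r$ times at $t=0$. Part 3 of Lemma 6 gives
$$\sum_j(c_r)_j(w_j\cdot\zeta)^r=\kappa^r\,\mathbb E\big[f(x)(x\cdot\zeta)^r\big],$$
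where $x=z\cos\Theta+v\sin\Theta$ and $v$ is a uniform unit vector in $z^\perp$. Since this holds for every such $\zeta$,
$$\sum_j(c_r)_j(\pi w_j)^{\otimes r}=\kappa^r\,\mathbb E\big[f(x)\sin^r\Theta\,(\pi v)^{\otimes r}\big].$$

Let $Y$ be a symmetric tensor of norm $1$. The variable $\langle Y,(\pi v)^{\otimes r}\rangle$ has mean zero. If $v$ is replaced by a standard Gaussian $\gamma$ on $z^\perp$, its second absolute moment is $2^rr!$. As $\mathbb E|\gamma|^{2r}\ge(d-1)^r$, the moment for $v$ is at most $r!(3/d)^r$. Conditioning on $\Theta$ and using Cauchy–Schwarz yields
$$\Big|\sum_j(c_r)_j(\pi w_j)^{\otimes r}\Big|^2\le\nu\,r!\,(3\kappa^2/d)^r. \tag{13}$$

**Choice of the basis.** Let $u$ be the vector in the definition of transversality, and draw the basis uniformly at random. For real unit vectors $y,y'\in z^\perp$,
$$\langle\pi y,\pi y'\rangle=y\cdot y'-(y\cdot e)(y'\cdot e)+\mathrm i\,y\cdot\Omega y'.$$
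Here $\Omega=\sum_{l\le d'}(e_{2l-1}e_{2l}^{\mathsf T}-e_{2l}e_{2l-1}^{\mathsf T})$, and $e$ is the unused basis vector, or $0$ if there is none. The vector $\Omega y'$ has norm at most $1$, and its direction is uniform in $\{z,y'\}^\perp$. Thus $|\langle\pi y,\pi y'\rangle-y\cdot y'|\le2d^{-1/3}$, except with probability $4e^{-d^{1/3}/3}$.

Take a union bound over orthonormal bases of the spaces $P_z(V+\mathbb Ru)$, $V\in\mathcal V(W)$. Since $2(N+1)d^{-1/3}\le d^{-1/4}$, some choice of $e_1,\dots,e_{d-1}$ satisfies
$$|\langle\pi y,\pi y'\rangle-\langle P_zy,P_zy'\rangle|\le d^{-1/4}|y||y'| \tag{14}$$
for every $V\in\mathcal V(W)$ and all $y,y'$ in the complex span of $V$ and $u$.

**Recovering the normal direction.** Define
$$h(y)=\Big(\pi y,\;-\frac{\langle\pi u,\pi y\rangle}{u\cdot z}\Big),\qquad\hat H_{jj'}=\langle h(w_j),h(w_{j'})\rangle .$$
The map $h$ is $\pi$ followed by a linear map of squared norm at most $2/s^2$. The claimed bound on $c_r^{\mathsf T}\hat H^{\circ r}c_r=\big|\sum_j(c_r)_jh(w_j)^{\otimes r}\big|^2$ therefore follows from (13).

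Let $y$ be a unit vector in the complex span of some $V\in\mathcal V(W)$. We have $P_zu\cdot y=u\cdot y-(u\cdot z)(z\cdot y)$ and $|u\cdot y|\le d^{-1/4}$. By (14), the last coordinate of $h(y)$ is within $2d^{-1/4}/s$ of $z\cdot y$. Consequently
$$\big||h(y)|^2-1\big|\le9d^{-1/4}/s\le d^{-1/5}.$$
This gives $\hat H_{jj}\ge1/2$. It also shows that $H=\hat H+\delta I$ is within a factor $1\pm d^{-1/5}$ of $\Gamma$ on principal submatrices of size at most $N$.

The rows of $FW$ have squared norm at most $(F\Gamma F)_{jj}\le2$. Applying the same estimate on the span of two rows of $W$ or $FW$ bounds the entries of $F(H-\Gamma)$ and $F(H-\Gamma)F$ by $2d^{-1/5}$. By Lemma 4, $H$ is then $5d^{-1/5}$-close to $G$, and $5d^{-1/5}\le d^{-1/6}$ for $d$ large. ∎

## B Auxiliary Lemmas

**Lemma 10 (Standard Facts).**

1. *(Schur product theorem.) If $A\preceq A'$ and $B\succeq0$, then $A\circ B\preceq A'\circ B$.*
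2. *(Spheres; see [15].) Let $u$ be uniform on the unit sphere of $\mathbb R^p$, $p\ge3$. Then $\mathbb Ee^{y\cdot u}\le e^{|y|^2/(2p)}$, and a 1-Lipschitz function of $u$ has variance at most $1/(p-1)$. A 1-Lipschitz function $D$ of any number of independent copies satisfies $\mathbb Ee^{\lambda(D-\mathbb ED)}\le e^{\lambda^2/(2(p-2))}$.*
3. *(Donsker–Varadhan.) $\mathbb E_Qh\le\mathrm{KL}(Q\|Q_0)+\log\mathbb E_{Q_0}e^h$.*
4. *(Dudley.) If $\mathcal H$ is a class of mean-zero functions bounded by $r$, with sup-norm covering numbers $\mathcal N(\rho)$, then $\mathbb E\sup_{h\in\mathcal H}|\sum_{i\le n}h(x_i)|\le C\sqrt n\int_0^r\sqrt{\log(2\mathcal N(\rho))}\,d\rho$.*

**Lemma 11 (Gaussian Approximation of Maxima).** *Let $Y_1,\dots,Y_n$ be i.i.d. centered vectors in $[-2,2]^M$, and let $\gamma$ be a centered Gaussian vector with the same covariance. Then*
$$\Big|\,\mathbb E\Big\|n^{-1/2}\sum_iY_i\Big\|_\infty-\mathbb E\|\gamma\|_\infty\Big|\le C\,n^{-1/6}\log^{7/6}(2M).$$

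*Proof.* This is Lindeberg's argument as in [16]. Put $\ell=\log(2M)$. The function $h(y)=\lambda^{-1}\log\sum_a2\cosh(\lambda y_a)$ is within $\ell/\lambda$ of $\|y\|_\infty$. Its third derivative in a direction $y'$ is at most $C\lambda^2\|y'\|_\infty^3$ in modulus, and $\mathbb E\|\gamma\|_\infty^3\le C\ell^{3/2}$. Replacing the $Y_i$ by independent copies of $\gamma$, one at a time, thus changes $\mathbb Eh$ by at most $C\lambda^2\ell^{3/2}n^{-1/2}$. Take $\lambda=(n/\ell)^{1/6}$. ∎
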